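# TailCut: Top-K Elements of Power-Law Tensors with Checks Sublinear in the Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many entries of a factorized tensor must be examined to find its $K$ largest? For a non-negative tensor with $F$ power-law factors of exponent $\alpha$ and $S$ time-steps, Araujo, Ribeiro and Faloutsos gave the bound $KSF^{1+1/\alpha}$. We present TAILCUT, a method that is (a) *exact*, deterministic and parameter-free; (b) *sublinear in the rank*, checking $O(KF^{\max(1/2,\,1-1/\alpha)+\varepsilon}+SF^{3/2})$ elements for any $\varepsilon>0$; (c) *general*, allowing arbitrary non-negative time factors and a different exponent in every factor vector. For exponents ranging over $[\alpha,\beta]$, we determine the power of $F$ exactly: it is $1-\min(\alpha,2)/(2\beta)$. A combinatorial algorithm with a smaller power would give truly subcubic combinatorial triangle detection.**

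## I. INTRODUCTION

Suppose that next week's activity in a social network is forecast as a sum of $F$ communities, each with a few very active users and topics. How much work does it take to list the $K$ most likely interactions? Must we look at $K$ candidates in every community?

TENSORCAST [1] reads each community in decreasing order and evaluates every element it meets. Its main result [1, Theorem 2] bounds the number of checked elements by $KSF^{1+1/\alpha}$. That argument treats the communities as unrelated sorted lists. However, they are outer products over the same rows and columns, and this limits how many elements can lie just below the $K$-th largest.

*Informal Problem.* ***Retrieving a Forecast***
**Given** the skewed, non-negative factors of a tensor.
**Find** its $K$ largest elements exactly, checking few others.

Let the exponents of the factor vectors lie in $[\alpha,\beta]$ with $\alpha>1$, and put

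$$\theta=1-\frac{\min(\alpha,2)}{2\beta}\in[1/2,1).$$

Our contributions are the following:

1) **Sublinearity**: $O(KF^{\theta+\varepsilon}+SF^{3/2})$ checks suffice, and $\varepsilon$ can be dropped when $\alpha>2$ (Theorem 2). The coefficient of $K$ in [1] falls by more than a factor $SF^{1/\alpha}$.
2) **Generality**: on every non-negative tensor, the number of checks is within a constant factor of a simple tail statistic (Theorem 1).
3) **Tightness**: the exponent $\theta$ is exact for this statistic (Theorem 3), and conditionally optimal among combinatorial algorithms (Theorem 4).

For example, when all exponents equal 2, the bound drops from $KSF^{3/2}$ to $O(KF^{1/2+\varepsilon}+SF^{3/2})$.

## II. BACKGROUND

**Notation.** We consider an $N\times M\times S$ tensor $\mathcal X=\sum_{f=1}^F \boldsymbol a_f\circ\boldsymbol b_f\circ\boldsymbol s_f$ with non-negative factors and at least $K$ positive elements. To *check* an element is to compute its value, which takes $O(F)$ operations. Ties are broken arbitrarily, and arithmetic has unit cost. Table I lists the remaining symbols.

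TABLE I. SYMBOLS AND DEFINITIONS

| Symbol | Definition |
|---|---|
| $a_{if}$, $b_{jf}$, $s_{kf}$ | Coordinates of $\boldsymbol a_f$, $\boldsymbol b_f$, $\boldsymbol s_f$ |
| $v(r)$ | The $r$-th largest entry of $\boldsymbol v$, said to have *rank* $r$ |
| $\tau$ | The $K$-th largest element of $\mathcal X$ |
| $\Phi$ | The *effective size* $\sum_{ijk}\min(1,\mathcal X_{ijk}/\tau)$ |

The *mass* of a set of positions is the sum of their values. Thus $\Phi$ equals $K$ plus the mass outside the top $K$, measured in units of $\tau$.

### A. Power-laws

Let $1<\alpha\le\beta$ and $c\ge1$. A positive vector follows an **$(\alpha,\beta)$-power-law** with distortion $c$ if

$$c^{-1}(r/r')^{\beta}\le \frac{v(r')}{v(r)}\le c\,(r/r')^{\alpha}\qquad\text{for all ranks } r\le r'. \tag{1}$$

This includes $v(r)=wr^{-\rho}$ for every scale $w>0$ and every $\rho\in[\alpha,\beta]$. Exponents describe value as a function of rank, as they do in the proof of Theorem 2 of [1]. We assume nothing about how the orderings of different vectors are related.

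### B. Skewed vectors

A non-negative vector is **$\gamma$-skewed** if $\sum_{r>m}v(r)\le\gamma\, m\, v(m)$ for all $m\geq 1$. By comparison with an integral, (1) implies this with $\gamma=c/(\alpha-1)$. If exactly $n$ entries of a $\gamma$-skewed vector exceed $t>0$, then taking $m=n+1$ gives

$$\sum_r\min(t,v(r))\le(1+\gamma)(n+1)\,t. \tag{2}$$

In particular, $\|\boldsymbol v\|_1\le(1+\gamma)v(1)$.

## III. RELATED WORK

### A. Aggregating sorted lists

The retrieval step of TENSORCAST [1], [2] is a variant of the Threshold Algorithm of Fagin, Lotem and Naor [3]. Cao and Wang [4] obtain a better optimality ratio for Zipfian lists by pruning with partial sums. Guarantees of this kind compare algorithms that access lists, and make no use of product structure.

### B. Large entries of products

Sampling methods [5], [6], [7] find large entries with high probability. Bringmann, Fischer and Nakos [8] approximate the largest entries of a matrix product, with an error that depends on the remaining entries. Xiao and Zeng [9] give a heuristic for factorized tensors.

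The closest work is Kutzkov's [10]. Using the tail guarantee of Berinde et al. [11], he shows that a summary of size $b$ approximates a non-negative matrix product entrywise to within the mass outside the top $K$ divided by $b-K$. For matrices, a search time of $O(F\Phi)$ is therefore already implicit in [10]. His power-law analysis assumes that the *product* is Zipfian. Our main contribution is to determine how large $\Phi$ can be when only the *factors* follow power-laws. This also gives new guarantees for his algorithm.

Our search is built from known ideas: partitioning around a solution [12], bounding a set by its total mass as in the most probable string problem [13], weight-balanced bisection [14], and weighted medians of medians [15].

Table II compares our bounds with that of [1]. We know of no earlier bound in this setting whose coefficient of $K$ is sublinear in $F$.

TABLE II. NUMBER OF CHECKED ELEMENTS

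| Power-law hypothesis | Method | Checks |
|---|---|---|
| Slices, exponents at least $\alpha$ | TENSORCAST | $KSF^{1+1/\alpha}$ |
| Slices, exponents at least $\alpha$ | TAILCUT | $\frac{4\alpha}{\alpha-1}(K+S)F$ |
| Vectors, exponent $\alpha>2$ | TAILCUT | $O(KF^{1-1/\alpha}+SF^{1+1/\alpha})$ |
| Vectors, exponent $1<\alpha\le2$ | TAILCUT | $O(KF^{1/2+\varepsilon}+SF^{3/2})$ |
| Vectors, exponents in $[\alpha,\beta]$ | TAILCUT | $O(KF^{\theta+\varepsilon}+SF^{3/2})$ |

## IV. PROPOSED: TAILCUT

**Problem 1.** ***Tensor Top-K***
***Given*** *the factors of $\mathcal X$ and an integer $K$.*
***Find*** *$K$ largest elements of $\mathcal X$, in non-increasing order.*

**Overview.** The argument has three steps:

1) **Searching by mass:** we solve Problem 1 with $\Theta(\Phi)$ checks.
2) **Locating the tail:** we relate the mass outside the top $K$ to the number of top elements in each row and column.
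3) **Combining the factors:** we add the resulting estimates to bound $\Phi$.

### A. Searching by mass

A *box* is a product of three index intervals. Its mass can be computed in $O(F)$ time from prefix sums of the factors. A *cut* along a mode picks an index and divides the box into the part before it, the slab at it, and the part after it. The cut is *balanced* if each outer part has at most $3/4$ of the mass. The Appendix shows how to find one in $O(F+\log(NMS))$ time.

```
input : factors of X; K
output: K largest elements, in order
1  H ← max-heap holding the full box, keyed by its mass
2  while fewer than K elements have been reported do
3      Q ← H.pop
4      if Q is a checked element then report Q
5      else
6          for each of the three modes do
7              make a balanced cut of Q along this mode
8              push the non-empty outer parts, keyed by mass
9              Q ← the middle slab
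10         check the single element Q; push it, keyed by value
```
**Algorithm 1:** TAILCUT

We call lines 6–10 an *expansion*. Each expansion checks exactly one element.

**Theorem 1.** *Algorithm 1 solves Problem 1, and checks between $\Phi/7$ and $4\Phi$ elements.*

*Proof.* The heap items partition the unreported positions, and each key bounds all values in its item. Hence every reported element is a largest unreported one, and every popped key is at least $\tau$.

The expanded boxes form a tree under the relation "was created by expanding". A child has at most $3/4$ of its parent's mass. For a set $U$ of positions, let

$$\phi(U)=\sum_{(i,j,k)\in U}\min(1,\mathcal X_{ijk}/\tau)\ \ge\ \min(1,\operatorname{mass}(U)/\tau).$$

Assign to each leaf its own box, for which $\phi\ge1$. Assign to each node $Q$ with exactly one child $Q'$ the set $Q\setminus Q'$, for which $\phi\ge1/4$. These sets are pairwise disjoint. So if there are $\ell$ leaves and $u$ nodes with one child, then $\ell+u/4\le\Phi$. Fewer than $\ell$ nodes have several children, so the tree has at most $2\ell+u\le4\Phi$ nodes.

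At termination, every remaining key is at most $\tau$. Each reported or remaining item thus contributes at most 1 to $\Phi$, and an expansion creates at most seven items. $\square$

This already improves the bound of [1] under its hypothesis on slices.

**Corollary 1.** *If the $r$-th largest entry of each $\boldsymbol a_f\circ\boldsymbol b_f$ is $w_fr^{-\alpha_f}$, with $\alpha_f\ge\alpha>1$, then Algorithm 1 checks at most $\frac{4\alpha}{\alpha-1}(K+S)F$ elements.*

*Proof.* Let $n_{fk}$ count the entries of $s_{kf}\,\boldsymbol a_f\circ\boldsymbol b_f$ that exceed $\tau$. By non-negativity, $\sum_kn_{fk}<K$ for every $f$. Subadditivity of $\min(1,\cdot)$ and (2), with $\gamma=1/(\alpha-1)$, give

$$\Phi\le\frac{\alpha}{\alpha-1}\sum_{f,k}(n_{fk}+1)\le\frac{\alpha}{\alpha-1}(K+S)F.\qquad\square$$

### B. Locating the tail

We now use the product structure. Throughout this subsection, all $\boldsymbol a_f$ and $\boldsymbol b_f$ satisfy (1), and $\gamma=c/(\alpha-1)$.

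Fix a set of top $K$ positions and a time-step $k$. Absorb $s_{kf}/\tau$ into $\boldsymbol a_f$ and discard the factors that vanish. The normalized slice is $X=\sum_f\boldsymbol a_f\circ\boldsymbol b_f$, with at most $F$ terms. Let $T$ be the set of top positions in this slice, and let $\kappa=|T|$. Let $p_i$ and $q_j$ count the positions of $T$ in row $i$ and in column $j$. Then

$$X_{ij}\le1\ \text{ for }(i,j)\notin T,\qquad \sum_ip_i=\sum_jq_j=\kappa. \tag{3}$$

The first lemma is stated for arbitrary vectors, because we will also apply it to auxiliary weights.

**Lemma 1.** *Let $\boldsymbol u,\boldsymbol v$ be $\gamma$-skewed and let $L=\lceil4^{1+\gamma}\rceil$. Delete from $\boldsymbol u\circ\boldsymbol v$ a set with at most $p_i$ positions in each row $i$ and at most $q_j$ in each column $j$. At least half of the remaining mass lies on remaining positions $(i,j)$ such that*

$$\operatorname{rank}_{\boldsymbol v}(j)\le L(p_i+1)\quad\text{and}\quad\operatorname{rank}_{\boldsymbol u}(i)\le L(q_j+1). \tag{4}$$

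*Proof.* Let $t_m=\sum_{r>m}v(r)$. Skewness says that $t_m\le\gamma m(t_{m-1}-t_m)$, so

$$t_m\le\Big(1-\frac1{1+\gamma m}\Big)t_{m-1}\le e^{-1/((1+\gamma)m)}\,t_{m-1}.$$

Applying this for $p<m\le L(p+1)$ gives $t_{L(p+1)}\le L^{-1/(1+\gamma)}t_p\le t_p/4$.

The remaining mass of row $i$ is at least $u_it_{p_i}$. The positions of that row which violate the first condition have mass at most $u_it_{L(p_i+1)}\le u_it_{p_i}/4$. So violations of the first condition carry at most a quarter of the remaining mass. By symmetry, the same holds for the second. $\square$

Call a position outside $T$ *near* for factor $f$ if it satisfies (4) with $(\boldsymbol u,\boldsymbol v)=(\boldsymbol a_f,\boldsymbol b_f)$. We first count near positions whose row and column both meet $T$.

**Lemma 2.** *At most $28L\kappa\sqrt F$ positions with $p_i,q_j\ge1$ are near for some factor.*

*Proof.* For integers $d,e\ge0$, let $P_d=|\{i:p_i\ge2^d\}|$ and $Q_e=|\{j:q_j\ge2^e\}|$. Both sequences are non-increasing, and (3) gives $\sum_d2^dP_d\le2\kappa$ and $\sum_e2^eQ_e\le2\kappa$. We restrict to indices with $P_d,Q_e>0$.

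There are at most $P_dQ_e$ positions with $2^d\le p_i<2^{d+1}$ and $2^e\le q_j<2^{e+1}$. By (4), at most $4L^22^{d+e}$ of them are near for any one factor. Put $H=4L^2F$ and $z_{de}=\sqrt{P_dQ_e/(H2^{d+e})}$. The number we seek is at most

$$\sum_{d,e}\min(P_dQ_e,\,H2^{d+e})=\sqrt H\sum_{d,e}\sqrt{2^dP_d}\,\sqrt{2^eQ_e}\;\min(z_{de},z_{de}^{-1}).$$

Increasing either index by one divides $z_{de}$ by at least $\sqrt2$. Hence every row and column of the matrix $\min(z_{de},z_{de}^{-1})$ sums to at most $2/(1-2^{-1/2})<7$. By Cauchy–Schwarz with these weights, the right-hand side is at most $\sqrt H\sqrt{14\kappa}\sqrt{14\kappa}=28L\kappa\sqrt F$. $\square$

By (2), the mass that factor $f$ places in rows missing $T$ is controlled by its *height*

$$n_f=|\{i: a_{if}\,b_f(1)>1\}|.$$

Each height is at most $\kappa$. The next lemma shows that the heights cannot all be this large. The idea is to weight position $(i,j)$ by $p_iq_j$. The total weighted mass outside $T$ is at most $\kappa^2$, and every tall factor must use a definite share of it.

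**Lemma 3.** *Let $\lambda>2$, $\lambda\ge\alpha$ and $\eta=\lambda\beta/\alpha$. If $M\ge\sqrt F$, then*

$$\sum_fn_f=O\big(\kappa F^{1-1/\eta}+F^{1+1/\lambda}\big),$$

*with a constant depending only on $\alpha,\beta,c,\lambda$.*

*Proof.* Let $Y=\lceil F^{1/\eta}\rceil$. Since $\eta\ge\lambda>2$, we have $Y\le M$. Call $f$ *tall* if

$$n_f\ge2\kappa/Y\quad\text{and}\quad n_f\ge c^{2/\alpha}Y^{\beta/\alpha}.$$

The other factors contribute at most $F(2\kappa/Y+c^{2/\alpha}Y^{\beta/\alpha})$, which is within the claimed bound.

Define $W_f=\sum_{(i,j)\notin T}a_{if}b_{jf}\,p_iq_j$. By (3),

$$\sum_fW_f\le\sum_{i,j}p_iq_j=\kappa^2. \tag{5}$$

Fix a tall factor $f$ and write $n=n_f$. Relabel rows and columns by their ranks $x$ and $y$ in this factor, and let $R=\{1,\dots,n\}\times\{1,\dots,Y\}$. Since $a_f(n)b_f(1)>1$, condition (1) gives

$$a_f(x)b_f(y)>c^{-2}(n/x)^\alpha y^{-\beta}\qquad\text{on }R. \tag{6}$$

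By the definition of $n$, every $(x,1)\in R$ lies in $T$. By (6) and the second tallness condition, so does every $(1,y)\in R$. Hence $p_x,q_y\ge1$ throughout $R$.

Consider the auxiliary weights $w(x,y)=x^{1-\lambda}y^{1-\eta}$ on $R$. They form an outer product of two $\frac1{\lambda-2}$-skewed vectors. Since $|R|\ge2\kappa$, at least $nY/2$ positions of $R$ lie outside $T$, and each has weight at least $n^{1-\lambda}Y^{1-\eta}$. Apply Lemma 1 to $w$, and let $L'$ be its constant, which depends only on $\lambda$. We obtain a set $E\subseteq R\setminus T$ with

$$\sum_Ew(x,y)\ge\tfrac14n^{2-\lambda}Y^{2-\eta},\qquad p_xq_y\ge\frac{xy}{4L'^2}\ \text{ on }E.$$

On $E$ we have $a_f(x)b_f(y)\le1$. As $\lambda/\alpha\ge1$, inequality (6) yields

$$a_f(x)b_f(y)\ge\big(a_f(x)b_f(y)\big)^{\lambda/\alpha}\ge c^{-2\lambda/\alpha}n^\lambda x^{-\lambda}y^{-\eta}.$$

Therefore

$$W_f\ge\frac{c^{-2\lambda/\alpha}}{4L'^2}\,n^\lambda\sum_Ew(x,y)\ge\frac{c^{-2\lambda/\alpha}}{16L'^2}\,n_f^2\,Y^{2-\eta}.$$

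With (5), this gives $\sum_{f\text{ tall}}n_f^2=O(\kappa^2Y^{\eta-2})$. By Cauchy–Schwarz,

$$\sum_{f\text{ tall}}n_f=O\big(\sqrt F\,\kappa\,Y^{\eta/2-1}\big)=O\big(\kappa F^{1-1/\eta}\big).\qquad\square$$

### C. Combining the factors

**Theorem 2.** *Let all $\boldsymbol a_f$ and $\boldsymbol b_f$ follow $(\alpha,\beta)$-power-laws with distortion $c$, let the $\boldsymbol s_f$ be arbitrary non-negative vectors, and let $N,M\ge\sqrt F$. For every $\lambda>2$ with $\lambda\ge\alpha$, both $\Phi$ and the number of elements checked by Algorithm 1 are*

$$O\Big(\min\Big\{KF^{\,1-\frac{\alpha}{\lambda\beta}}+SF^{\,1+\frac1\lambda},\ \ (K+S)F\Big\}\Big),$$

*with a constant depending only on $\alpha,\beta,c,\lambda$. In particular, they are*

- *$O(KF^{\theta}+SF^{1+1/\alpha})$ if $\alpha>2$;*
- *$O(KF^{\theta+\varepsilon}+SF^{3/2})$ for every $\varepsilon>0$ if $\alpha\le2$.*

*Proof.* Fix a slice as above, and let $\mu$ be its mass outside $T$. By Lemma 1,

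$$\mu\le2\sum_f\ \sum_{(i,j)\text{ near for }f}a_{if}b_{jf}.$$

By (3), any one position contributes at most 1 to the double sum, over all factors together. By Lemma 2, the positions with $p_i,q_j\ge1$ therefore contribute at most $28L\kappa\sqrt F$.

If $p_i=0$, then $a_{if}b_f(1)\le1$ for every $f$. Using (2) twice, these rows contribute at most

$$\sum_f\sum_{i:\,p_i=0}a_{if}\|\boldsymbol b_f\|_1\le(1+\gamma)\sum_f\sum_i\min\big(1,a_{if}b_f(1)\big)\le(1+\gamma)^2\sum_f(n_f+1).$$

Lemma 3 bounds the last sum. Columns with $q_j=0$ are handled symmetrically, using $N\ge\sqrt F$. Since $1-1/\eta>1/2$, we get

$$\mu=O\big(\kappa F^{1-1/\eta}+F^{1+1/\lambda}\big).$$

Using $n_f\le\kappa$ in place of Lemma 3 gives $\mu=O((\kappa+1)F)$.

Over the $S$ slices, the values of $\kappa$ add up to $K$ and those of $\mu$ add up to $\Phi-K$. This bounds $\Phi$, and Theorem 1 bounds the checks. For the two special cases, take $\lambda=\alpha$, or $\lambda$ sufficiently close to 2, respectively. $\square$

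The parameter $\lambda$ appears only in the analysis. The algorithm does not need to know $\alpha$, $\beta$ or $c$ either.

### D. Complexity Analysis

**Observation 1.** *TAILCUT takes $O(F(N+M+S)\log(N+M+S))$ time and space for preprocessing, followed by $O(F+\log(NMS))$ time per checked element.*

*Proof.* Preprocessing is described in the Appendix. An expansion makes three cuts, computes at most seven keys, and accounts for $O(1)$ operations on a heap of size at most $NMS$. $\square$

As in [1], a check thus costs $O(F)$ plus a logarithmic term, so the saving in checks is also a saving in search time.

## V. LOWER BOUNDS

This section answers three questions, for fixed $1<\alpha\le\beta$:

Q1. **Tightness**: can $\theta$ be lowered in Theorem 2?
Q2. **Sorted lists**: could a better analysis give the same bound for the algorithm of [1]?
Q3. **Other algorithms**: could a different method be faster?

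All three answers use one family of slices with many tied elements.

**Lemma 4.** *Let $g\ge2$ and $h\ge1$ be integers, and put $F=g^2$, $z=h(g+1)$ and $n=zF$. There are integer vectors $\boldsymbol a_f,\boldsymbol b_f$ following $(\alpha,\beta)$-power-laws with distortion $2^{\beta+1}$, of lengths $N=n+z$ and $2\sqrt F\le M=O(F)$, such that:*

1. *all $\boldsymbol b_f$ have the same largest entry $b^*$, in column 1;*
2. *$X=\sum_f\boldsymbol a_f\circ\boldsymbol b_f$ takes one value $\sigma$ on $n$ positions of column 1, called the ties;*
3. *at most $K_0=\lceil C_0\,nF^{-\theta}\log F\rceil$ other positions have value at least $\sigma$, where $C_0=C_0(\alpha,\beta)$.*

*Proof.* We build a vector of length $\ell$ and exponent $\rho\in[\alpha,\beta]$ from the values $\pi(r)=\lceil(\ell/r)^\rho\rceil$. It starts with a *head*, in which coordinate $r$ holds $\pi(r)$, and continues with zero or more *layers*. A layer of order $d$, placed after $m$ earlier coordinates, has $d$ blocks of $m$ coordinates each. Under shift $t\in\{0,\dots,d-1\}$, every coordinate of block $u$ holds

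$$\pi\big(m\,(2+((u-t)\bmod d))\big).$$

The $r$-th largest entry of such a vector lies between $(\ell/(2r))^\rho$ and $2(\ell/r)^\rho$, which gives the distortion. Summing over the $d$ shifts gives the same value at every coordinate of the layer. This value is $\Theta((\ell/m)^\rho)$, because $\rho>1$.

Number the factors $0,\dots,F-1$. In both constructions below, $\boldsymbol a_f$ has $z$ coordinates followed by a last layer of order $F$ and shift $f$. The ties are the positions of this layer in column 1. Every other position in these rows has a smaller value, since column 1 holds the unique maximum of each $\boldsymbol b_f$. It remains to examine the first $z$ rows.

*Construction A, for $\alpha\le2$.* Write $f=gf_1+f_2$ with $0\le f_1,f_2<g$.

- $\boldsymbol a_f$ has exponent $\alpha$. Its first $z$ coordinates are a head of size $h$ and a middle layer of order $g$ and shift $f_1$.
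- $\boldsymbol b_f$ has exponent $\beta$, a head of size $y=\lceil Cg^{\alpha/\beta}\rceil$, and a layer of order $g$ and shift $f_2$. Thus $M=y(g+1)$.

In units of $N^\alpha M^\beta$, we have $\sigma=\Theta(z^{-\alpha})$. For a middle row and a column outside the head, the sum over $(f_1,f_2)$ factors and equals $\Theta(h^{-\alpha}y^{-\beta})$. This is below $\sigma$ if the constant $C\ge2$ is large enough. The remaining positions number at most

$$hM+hgy\le2zy=O\big(nF^{-1+\alpha/(2\beta)}\big).$$

*Construction B, for $\alpha>2$.* Both vectors have exponent $\beta$. The first $z$ coordinates of $\boldsymbol a_f$ are a head, and $\boldsymbol b_f$ is a head of size $M=F$. In units of $(NM)^\beta$, we have $\sigma=\Theta(z^{-\beta})$, and $X_{ij}=\Theta(F(ij)^{-\beta})$ for $i\le z$. Such a position reaches $\sigma$ only if $i=O(zF^{1/\beta}/j)$. Summing over $j\le F$ gives $O(nF^{-1+1/\beta}\log F)$ positions. $\square$

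### *Q1 - Tightness*

**Theorem 3.** *For every sufficiently large square $F$, there are arbitrarily large $K$ and tensors satisfying the hypotheses of Theorem 2, with $S=1$ and $c=2^{\beta+1}$, for which $\Phi=\Omega(KF^\theta/\log F)$.*

*Proof.* Take the slice of Lemma 4 and $K=K_0+1$, which is at most $n$ for large $F$. Then $\tau\le\sigma$, so each tie contributes 1 to $\Phi$. Hence $\Phi\ge n=\Omega(KF^\theta/\log F)$. Increasing $h$ makes $K$ arbitrarily large. $\square$

By Theorem 1, the exponent $\theta$ in Theorem 2 cannot be lowered, whatever function of $F$ is allowed as the additive term.

### *Q2 - Sorted lists*

The algorithm of [1] stops when the next values of its $F$ queues sum to at most the $K$-th best value found. Consider Construction B, which is admissible for every $\alpha\le\beta$, with $K=\Theta(zF^{1/\beta}\log F)$ large enough that $\tau\le\sigma$.

At termination, at least $F/2$ queues have next value at most $2\sigma/F$. Each of these has already supplied the $z$ rows of its highest block in the last layer, in $\Omega(F^{1/\beta})$ columns. These blocks are different for different factors. So the algorithm checks $\Omega(zF^{1+1/\beta})=\Omega(KF/\log F)$ distinct elements, in whatever order it reads the queues. The bound of Theorem 2 is out of its reach.

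### *Q3 - Other algorithms*

No combinatorial algorithm, meaning informally one that avoids algebraic fast matrix multiplication, is known to detect a triangle in an $n$-vertex graph in time $n^{3-\Omega(1)}$. Such an algorithm would refute the combinatorial Boolean matrix multiplication conjecture [16]. The best bound we know of is $n^3/2^{\Omega(\sqrt{\log n})}$ [17].

**Theorem 4.** *Let $\alpha,\beta$ be rational, let $0\le\theta'<\theta$, and let $d$ be a positive integer. Suppose that an algorithm solves Problem 1 under the hypotheses of Theorem 2, with $c=3\cdot2^{\beta+1}$, in time*

$$\big(F(N+M+S)\big)^{1+o(1)}+O\big(KF^{1+\theta'}+SF^d\big).$$

*Then a combinatorial reduction to this algorithm detects triangles in time $n^{3-\Omega(1)}$.*

*Proof.* Use Lemma 4 with $g$ even and $h=F^d$, so that $n=F^{\Theta(1)}$. By adding isolated vertices, which increases its order by at most a constant factor, we may assume that the graph has exactly $n$ vertices. Identify them with the rows containing ties, and let $\boldsymbol G$ be the adjacency matrix.

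Put $S=F/2$ and divide the vertices into groups of size $S$. For each ordered pair of groups $I,J$, possibly equal, form the $n\times F$ and $S\times F$ matrices

$$\boldsymbol U=[\,\boldsymbol G_{*,J}\mid F\boldsymbol G_{*,I}\,],\qquad \boldsymbol V=[\,\boldsymbol G_{I,J}\mid \mathrm{Id}_S\,].$$

The entry $(\boldsymbol{UV}^t)_{ik}$ is $FG_{ik}$ plus the number of common neighbors of $i$ and $k$ in $J$. It exceeds $F$ exactly when $i$, $k$ and a vertex of $J$ form a triangle. It therefore suffices to find the largest entry of $\boldsymbol{UV}^t$.

Extend $\boldsymbol U$ by zero rows to all $N$ rows. Let $\boldsymbol u_f,\boldsymbol v_f$ be the columns of $\boldsymbol U,\boldsymbol V$, and let $\delta=1/(2Fb^*)$. Define a tensor with $2F$ factors:

$$\mathcal X=\sum_f\sum_{\xi=\pm1}(\boldsymbol a_f+\xi\delta\boldsymbol u_f)\circ\boldsymbol b_f\circ(\boldsymbol 1+\xi\delta\boldsymbol v_f)=2X\circ\boldsymbol 1+2\delta^2\sum_f\boldsymbol u_f\circ\boldsymbol b_f\circ\boldsymbol v_f.$$

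The factors are positive, with rational entries of $O(\log n)$ bits. Each coordinate of $\boldsymbol a_f$ is multiplied by a number in $[1/2,3/2]$, so the distortion at most triples.

The first term on the right has even integer entries, and the second has entries in $[0,1/2]$. Hence all $nS$ copies of the ties have value at least $2\sigma$, and at most $SK_0$ other positions do. A copy $(i,1,k)$ of a tie has value

$$2\sigma+2\delta^2b^*(\boldsymbol{UV}^t)_{ik}.$$

With $K=SK_0+1$, every correct output contains a copy of a tie. It then also contains one of largest value among these copies, which reveals the maximum of $\boldsymbol{UV}^t$.

Building the factors, running the algorithm and evaluating its output take time

$$nF^{1+o(1)}+O\big(nF^{2+\theta'-\theta}\log F+F^{d+1}\big)=O(nF^{2-\zeta}),\qquad\zeta=(\theta-\theta')/2.$$

There are $(n/S)^2$ pairs of groups, so the total time is $O(n^3F^{-\zeta})=n^{3-\Omega(1)}$. $\square$

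Up to logarithmic factors, TAILCUT has a running time of this form for every $\theta'>\theta$. Its exponent is therefore conditionally optimal among combinatorial algorithms with near-linear preprocessing. The theorem does not exclude gains from algebraic matrix multiplication.

## VI. CONCLUSIONS

We bounded the tail of a sum of power-law outer products and used the bound to speed up exact top-$K$ retrieval. The main results are:

1) **Sublinearity**: $O(KF^{\theta+\varepsilon}+SF^{3/2})$ checks, with $\theta<1$, replace $KSF^{1+1/\alpha}$.
2) **Generality**: the same algorithm is exact on every non-negative input and makes $\Theta(\Phi)$ checks.
3) **Tightness**: $\theta=1-\min(\alpha,2)/(2\beta)$ is the exact exponent of $\Phi$ for all $1<\alpha\le\beta$.

These results are theoretical. The constant in Theorem 2 grows quickly as $\alpha\to1$ or $\lambda\to2$, so Theorem 1 and Corollary 1 are the more informative guarantees at small ranks.

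## APPENDIX: COMPUTING BALANCED CUTS

A *weighted median* of an interval is an index $m$ such that the indices at most $m$, and also those at least $m$, carry at least half of its weight.

**Preprocessing.** Store the prefix sums of every factor vector. For each vector and each dyadic interval of its indices, also store a weighted median of every prefix and every suffix of that interval. The smallest median moves monotonically as a prefix or suffix grows, so a pointer scan takes time linear in the interval. A vector of length $\ell$ thus costs $O(\ell\log 2\ell)$ time and space.

**Cutting.** By symmetry, consider the first mode of a box $I\times J\times Z$. If $|I|=1$ or the box has zero mass, any index gives a balanced cut. Otherwise, $I=I_1\cup I_2$, where $I_1$ is a suffix of a dyadic interval and $I_2$ is a prefix of its sibling. This decomposition is found in $O(\log N)$ time and is shared by all factors.

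The mass of the box splits into $2F$ pieces, one for each factor $f$ and each sub-box $I_t\times J\times Z$. The mass of a piece is a product of three interval sums. Its median along the first mode is the stored median of $\boldsymbol a_f$ on $I_t$. Let $m$ be a weighted median of these $2F$ medians, with the masses of the pieces as weights. Linear-time selection finds it in $O(F)$ time [15].

The pieces whose median is at most $m$ carry at least half of the total mass, and each has at least half of its own mass at indices at most $m$. So the part after $m$ has at most $3/4$ of the mass. The same argument applies to the part before $m$, and the cut is balanced. $\square$
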